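# Perfect Perception for Gaussian Vector Sources with Uncertain Covariance: Block-Length Threshold and Rate Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian et al. characterized the rate-distortion-perception (RDP) function of an $L$-dimensional Gaussian source with known covariance. This paper determines how far their perfect-perception result extends to an uncertain covariance. A block consists of $n$ i.i.d. zero-mean vectors, and common randomness is unlimited. Rate and squared error are measured at a nominal covariance, while the per-vector perception constraint must hold over an arbitrarily small matrix interval of covariances. We show that perfect perception is possible at finite rate if and only if $n\ge L+1$. For $n\le L$, the rate grows as $\log(1/P)$ when the perception loss $P$ tends to zero. For $n\ge L+1$, the information rate exceeds the known-covariance RDP function by $O(L^2/n)$. This order is tight when a fixed fraction of the components have rates bounded away from zero and infinity. For a fixed source, we find the leading term of the penalty in closed form in two regimes: as $n\to\infty$ at every fixed distortion, and as the distortion vanishes at every fixed $n\ge L+5$. In the second regime, the known first-order cost of perfect perception is multiplied by exactly $\frac{(n-2)(n-L-2)}{(n-L-1)(n-L-4)}$.

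## I. Introduction

The RDP function of Blau and Michaeli [1] gives the least rate at which a source can be reproduced with both a small distortion and a nearly correct distribution. Theis and Wagner [2] gave it an operational meaning through the strong functional representation lemma (SFRL) [3].

Zhang et al. [4] evaluated this function for scalar Gaussian sources. Qian et al. [5] solved the vector case by a generalized reverse water-filling; see also [6]. They showed that perfect perception at a small distortion $\epsilon$ costs an extra rate of about $\frac{\epsilon}{8L}\operatorname{tr}\Sigma_X^{-1}$. Later work treats limited common randomness [7], [8] and shows that, under Wasserstein-2 perception, the Gaussian source is the hardest one with a given covariance [9]. In all these results the code is matched to the source law. Lossy coding for a class of sources goes back to Sakrison [10]; see [11], [12] for recent work. Hayashi and Tan [13] study the memory needed to reproduce an unknown member of a parametric family approximately, with no distortion constraint.

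This paper asks whether the result of [5] survives a small error in the covariance. Rate and distortion change only slightly under such an error, but perfect perception is lost. We therefore require the reconstruction to have the correct law for every covariance in a small set.

The answer depends sharply on the number $n$ of vectors that share one covariance. Every unit-norm linear combination of these vectors is an exact sample from the source, whatever the covariance. We show that a perceptually perfect reconstruction must be such a combination. For $n\le L$ the combinations form a set of measure zero, and the rate is infinite. For $n\ge L+1$ they fill a solid ellipsoid, and the penalty drops at once to at most $L/2+2\log(L+1)$ nats per vector. We then prove matching lower and upper bounds on this penalty in the regimes listed in the abstract.

Several ideas are borrowed. The first step is the completeness argument of Lehmann and Scheffé [14], which leads to the unbiased estimate of the normal density of Ghurye and Olkin [15]. One upper bound adapts the midpoint gluing of Zou et al. [9]. Another uses a Fisher information bound that goes back to Donsker and Varadhan [16] and is familiar in entropic optimal transport [17].

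Section II gives the model, and Section III recalls the known-covariance solution. Section IV presents the results, and Section V concludes. Proofs are in the appendices.

*Notation:* Logarithms are natural. We write $h$ for differential entropy, $\mathrm{KL}$ for relative entropy, $\mathbf I$ for the identity matrix, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

## II. System Model and Preliminaries

Fix a nominal covariance $\Sigma_X\succ0$. After a rotation, $\Sigma_X=\mathrm{diag}(\lambda_1,\dots,\lambda_L)$. For $\eta\in(0,1)$, let

$$\mathcal S_\eta=\{\Sigma:(1-\eta)\Sigma_X\preceq\Sigma\preceq\Sigma_X\}.$$

The source block $X=[X_1,\dots,X_n]\in\mathbb R^{L\times n}$ has i.i.d. $\mathcal N(0,\Sigma)$ columns, and its reconstruction is $Y=[Y_1,\dots,Y_n]$. Unless marked by $\Sigma$, all probabilities and information quantities refer to $\Sigma=\Sigma_X$. We put $\mu=\mathcal N(0,\Sigma_X)$. As in [5], the perception loss $\phi(P,Q)$ is either $\mathrm{KL}(Q\|P)$ or $W_2^2(P,Q)$. The constraints are

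$$\frac1n\mathbb E\|X-Y\|^2\le D,\qquad \frac1n\sum_{i=1}^n\phi\big(\mathcal N(0,\Sigma),P^\Sigma_{Y_i}\big)\le P\quad\forall\,\Sigma\in\mathcal S_\eta. \tag{1}$$

**Definition 1 (Operational RDP Function).** Consider prefix codes with unlimited common randomness, which may depend on $\Sigma_X$ and $\eta$ but not on $\Sigma$. The infimum of the expected length per vector, in nats, subject to (1) is denoted by $R_n^o(D,P)$.

**Definition 2 (Information RDP Function).** The infimum of $\frac1nI(X;Y)$ over kernels $P_{Y|X}$ satisfying (1) is denoted by $R_n(D,P)$.

Mixing kernels shows that $R_n$ is convex. It has the following meaning.

**Proposition 1.**

1. For an absolute constant $C$, we have $R_n\le R_n^o\le R_n+\frac Cn\log(nR_n+2)$.
2. Let $B$ independent blocks be encoded jointly, each with its own covariance in $\mathcal S_\eta$. Impose the perception constraint in each block, and measure rate and distortion when all blocks are nominal. The least rate tends to $R_n(D,P)$ as $B\to\infty$.
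3. $R_n(D,P)\to R_n(D,0)$ as $P\downarrow0$.

*Proof:* See Appendix A.

Our lower bounds hold a fortiori if rate and distortion must also be guaranteed on all of $\mathcal S_\eta$. Conversely, the rate and distortion of a single-block code on $\mathcal S_\eta$ are at most $(1-\eta)^{-nL/2}$ times their nominal values, because this factor bounds the likelihood ratio.

Let $S=XX^T$. Call a kernel *admissible* if $(S,Y_i)$ has the same law as $(S,X_1)$ for every $i$.

**Lemma 1.** A kernel meets the perception constraint with $P=0$ if and only if it is admissible. It then has zero perception loss for every $\Sigma\succ0$. In particular, $R_n(D,0)$ depends on neither $\eta$ nor $\phi$.

*Proof:* See Appendix A.

For $n\ge L+1$, the vector $V=S^{-1/2}X_1$ is independent of $S$ and is distributed as the first $L$ coordinates of a uniform unit vector in $\mathbb R^n$. This follows from the invariance of $X$ under rotations on the right. Hence $X_1$ has the conditional density [15]

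$$p_S(x)=\frac{\Gamma(n/2)\,q^{(n-L-2)/2}}{\pi^{L/2}\,\Gamma((n-L)/2)\sqrt{\det S}}\quad\text{on }\{q>0\},\qquad q=1-x^TS^{-1}x. \tag{2}$$

We use three standard tools.

- *Talagrand's inequality* [18]: if $\nu_0$ is Gaussian with covariance at most $\mathbf I$, then $W_2^2(\nu,\nu_0)\le2\,\mathrm{KL}(\nu\|\nu_0)$.
- *Relative entropy* is jointly weakly lower semicontinuous and satisfies the Donsker–Varadhan bound $\mathrm{KL}(P\|Q)\ge\mathbb E_P\Phi-\log\mathbb E_Qe^\Phi$.
- *Wishart identities* [19]: $\det(\Sigma_X^{-1}S)$ is a product of independent $\chi^2_n,\dots,\chi^2_{n-L+1}$ variables, and $\mathbb ES^{-1}=\Sigma_X^{-1}/(n-L-1)$ for $n\ge L+2$.

## III. Reverse Water-Filling with Known Covariance

Let $R(D,P)$ be the RDP function of $\mu$. For $\beta,\lambda>0$, let $\rho_\beta(\lambda)\in(0,1)$ solve

$$\frac{\rho}{1-\rho^2}=2\beta\lambda, \tag{3}$$

and put $\rho_\ell=\rho_\beta(\lambda_\ell)$. In the notation of [5], $\beta=\nu_1$ and the $\ell$-th water level is $\lambda_\ell(1-\rho_\ell^2)$.

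**Theorem 1 ([5, Cor. 1 and Prop. 4]).** For $0<D<2\operatorname{tr}\Sigma_X$, there is a unique $\beta$ with $D=2\sum_\ell\lambda_\ell(1-\rho_\ell)$, and $R(D,0)=-\frac12\sum_\ell\log(1-\rho_\ell^2)$. As $\epsilon\to0$,

$$R(\epsilon,0)-R(\epsilon,\infty)=\frac{\epsilon}{8L}\operatorname{tr}\Sigma_X^{-1}+O(\epsilon^2). \tag{4}$$

The optimal joint law $\Pi$ is Gaussian, with independent component pairs of correlations $\rho_\ell$. The Lagrangian value is

$$F_\beta(\Sigma_X):=\min_D\{R(D,0)+\beta D\}=\operatorname{tr}f_\beta(\Sigma_X),$$

where $f_\beta(\lambda)=\min_\rho\{-\frac12\log(1-\rho^2)+2\beta\lambda(1-\rho)\}$. By (3),

$$\log\frac{d\Pi}{d(\mu\otimes\mu)}(x,y)=\sum_\ell\Big[-\tfrac12\log(1-\rho_\ell^2)+2\beta x_\ell y_\ell-\beta\rho_\ell(x_\ell^2+y_\ell^2)\Big]. \tag{5}$$

Under any coupling of $\mu$ with itself that has distortion $D'$, the mean of (5) is $F_\beta(\Sigma_X)-\beta D'$. Therefore every admissible kernel with distortion at most $D$ satisfies

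$$I(X;Y)-nR(D,0)\ \ge\ \mathcal G:=\mathrm{KL}\Big(P_{XY}\,\Big\|\,P_Y\prod_{i=1}^n\Pi(dx_i\mid y_i)\Big). \tag{6}$$

## IV. RDP Function with Uncertain Covariance

### A. Blocks No Longer Than the Dimension

**Theorem 2.** Let $n\le L$ and $D>0$. Then $R_n(D,0)=\infty$. For either perception loss and every $\eta\in(0,1)$,

$$\frac{L-n+1}{4n}\le\liminf_{P\downarrow0}\frac{R_n(D,P)}{\log(1/P)}\le\limsup_{P\downarrow0}\frac{R_n(D,P)}{\log(1/P)}\le\frac{L-n+1}{4}.$$

If $D>2\operatorname{tr}\Sigma_X$, the limit exists and equals the lower bound.

*Proof:* See Appendix B.

In particular, no one-shot code of finite rate is perceptually perfect on $\mathcal S_\eta$, however small $\eta$ is and however much distortion is allowed.

### B. Blocks Longer Than the Dimension

**Theorem 3.** Let $n\ge L+1$ and $\iota=I(X_1;S)$.

1. For every $D>0$, we have $R_n(D,0)\le R(D,0)+\iota$, where
$$\iota\le\frac{L(L+1)}{2n}+2\log\frac n{n-L}\le\frac{5L(L+1)}{2n}. \tag{7}$$
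2. For $D\ge2\operatorname{tr}\Sigma_X$, we have $R_n(D,0)=\iota/n$.
3. For $0<D<2\operatorname{tr}\Sigma_X$ and $\delta>0$, let $L_\delta$ be the number of components with $\delta\le\rho_\ell^2\le1-\delta$. For an absolute constant $c>0$,
$$R_n(D,0)\ge R(D,0)+c\,\delta^4L_\delta^2/n.$$

*Proof:* See Appendix C.

Consider sources of growing dimension for which $L_\delta/L$ stays bounded below at some fixed $\delta$. Their penalty per dimension is infinite for $n\le L$ and of order $L/n$ for $n>L$. Thus the water-filling rate per dimension is approached if and only if $n/L\to\infty$.

### C. Exact Penalty for Long Blocks

For $0<r<1$, define

$$\kappa(r)=\log\frac{r+\sqrt{4-3r^2}}2+\frac r{r+\sqrt{4-3r^2}}-\frac r{1+r}.$$

**Theorem 4.** Fix $\Sigma_X$ and $0<D<2\operatorname{tr}\Sigma_X$. Then

$$\lim_{n\to\infty}n\,[R_n(D,0)-R(D,0)]=\sum_{1\le j\le k\le L}\kappa(\rho_j\rho_k).$$

*Proof:* See Appendix D.

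There is one term for each free entry of the covariance. By Lemma 1, $YY^T$ must be an unbiased estimate of $S$, whereas the channel $\Pi$ shrinks the fluctuation of $S_{jk}$ by the factor $\rho_j\rho_k$. The term $\kappa(\rho_j\rho_k)$ is the least cost of removing this bias. The scheme that attains it correlates the reconstruction noise across the block. For $D\ge2\operatorname{tr}\Sigma_X$, the penalty is $\iota/n\sim L(L+1)/(4n^2)$ by (10) below.

### D. Exact Penalty at Low Distortion

**Theorem 5.** Fix $\Sigma_X$ and $n\ge L+5$. Then

$$\lim_{\epsilon\downarrow0}\frac{R_n(\epsilon,0)-R(\epsilon,\infty)}{\epsilon}=\frac{(n-2)(n-L-2)}{(n-L-1)(n-L-4)}\cdot\frac{\operatorname{tr}\Sigma_X^{-1}}{8L}.$$

For $L+1\le n\le L+4$, the limit is $+\infty$.

*Proof:* See Appendix E.

In (4), $\operatorname{tr}\Sigma_X^{-1}$ is the Fisher information of the source. Uncertainty replaces it by the expected Fisher information of $p_S$. The multiplier is about $(1-L/n)^{-1}$ when $n-L$ is large. For fixed $L$ it equals $1+(L+1)/n+O(n^{-2})$, which is consistent with Theorem 4 because $\kappa(r)\sim(1-r)/4$ as $r\to1$.

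## V. Conclusions

When the covariance is uncertain, perfect perception at finite rate requires more vectors per block than dimensions, and one more is enough. Above this threshold, we determined the penalty exactly at high distortion, and to leading order for long blocks and, when $n\ge L+5$, at low distortion. The exact value at finite $n$ and intermediate distortion remains open, as does the tradeoff at a fixed $P>0$.

## Appendix A: Proofs of Lemma 1 and Proposition 1

Put $K=(\Sigma^{-1}-\Sigma_X^{-1})/2$. As $\Sigma$ ranges over $\mathcal S_\eta$, $K$ ranges over

$$\mathcal K=\Big\{K:0\preceq K\preceq\tfrac{\eta}{2(1-\eta)}\Sigma_X^{-1}\Big\},$$

a convex set that contains $0$ and has nonempty interior. The likelihood ratio of $\Sigma$ to $\Sigma_X$ is $(\det\Sigma_X/\det\Sigma)^{n/2}e^{-\operatorname{tr}KS}$. So, for bounded measurable $g$,

$$\mathbb E\big[e^{-\operatorname{tr}KS}(g(Y_i)-g(X_1))\big]=\Big(\frac{\det\Sigma}{\det\Sigma_X}\Big)^{n/2}\mathbb E_\Sigma[g(Y_i)-g(X_1)]. \tag{8}$$

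If $P=0$, this vanishes on $\mathcal K$. Uniqueness of Laplace transforms gives $\mathbb E[g(Y_i)-g(X_1)\mid S]=0$, which is admissibility. Conversely, admissibility makes (8) vanish for all $\Sigma\succ0$. This proves Lemma 1.

The lower bound in part 1 of Proposition 1 holds because the expected length of a prefix code is at least $I(X;Y)$. The SFRL [3] realizes any given joint law with expected length at most $I(X;Y)+C\log(I(X;Y)+2)$. The resulting code realizes the kernel for almost every $X$, and hence under every $\Sigma\succ0$. This gives the upper bound.

For part 2, achievability follows by applying the SFRL to a product of $B$ kernels. Conversely, independence of the source blocks makes the total mutual information at least the sum of the blockwise mutual informations. The kernel induced on one block, with the others nominal, meets the perception constraint. Convexity completes the converse.

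For part 3, take nearly optimal kernels with $P\to0$. Their joint laws are tight, and mutual information and distortion are lower semicontinuous. For $\Sigma\in\mathcal S_\eta$ the likelihood ratio is bounded and continuous, so every weak limit has zero perception loss. ∎

## Appendix B: Proof of Theorem 2

Put $m=L-n+1$. Constants in this appendix depend on neither $P$ nor the kernel.

### 1) Converse

Let $g$ be bounded and Lipschitz. The perception loss of $Y_1$ is at most $nP$. Hence (8) with $i=1$ is $O(\sqrt P)$ on $\mathcal K$, by Pinsker's inequality or by the definition of $W_2$.

Let $G_N$ be the Taylor polynomial of degree $N-1$ of (8) at $K=0$. The remainder is $O(\|K\|^N)$ on $\mathcal K$. With $s=P^{1/(2N)}\le1$, the polynomial $K\mapsto G_N(sK)$ is therefore $O(\sqrt P)$ on $\mathcal K$. By equivalence of norms, so are its coefficients. The degree-$j$ coefficients of $G_N$ are thus $O(P^{1/2-j/(2N)})$. Since $N$ is arbitrary, for every polynomial $p$ and every $\epsilon>0$,

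$$\mathbb E[p(S)(g(Y_1)-g(X_1))]=O(P^{1/2-\epsilon}). \tag{9}$$

Let $e_j(M)$ be the coefficient of $z^j$ in $\det(\mathbf I+zM)$, and define the polynomial

$$H(S,y)=e_{n+1}(S+yy^T)+e_n(S-yy^T)^2\ge0.$$

Counting ranks gives $H(S,X_1)=0$. Applying (9) term by term yields

$$\mathbb E\big[H(S,Y_1)e^{-\|Y_1\|^2}\big]=O(P^{1/2-\epsilon}).$$

Take $\epsilon<1/4$ and put $\delta=P^{1/4-\epsilon}$. Let $\mathcal E$ be the event that $H(S,Y_1)\le\delta^2$ and all $n$ singular values of $X$ lie in $[1/B,B]$. Markov's inequality gives

$$\Pr[H(S,Y_1)>\delta^2]\le\Pr[\|Y_1\|>B]+O(e^{B^2}P^\epsilon).$$

Thus $\liminf_{P\downarrow0}\Pr[\mathcal E]$ tends to $1$ as $B\to\infty$.

Write $y=Xu+w$ with $X^Tw=0$. The Gram determinant and the matrix determinant lemma give

$$e_{n+1}(S+yy^T)=\det(X^TX)\|w\|^2,$$

$$e_n(S-yy^T)=\det(X^TX)(1-\|u\|^2)-e_{n-1}(S)\|w\|^2.$$

On $\mathcal E$, with $y=Y_1$, both $\|w\|$ and $1-\|u\|^2$ are therefore $O(\delta)$. So $Y_1$ lies within $O(\delta)$ of $Xu'$ for some $u'$ in a fixed $\delta$-net of the unit sphere of $\mathbb R^n$. The net has $O(\delta^{-(n-1)})$ points, and each $Xu'$ has law $\mu$. Hence $\mathcal E$ has probability $O(\delta^m)$ under $P_X\otimes P_{Y_1}$. By data processing,

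$$I(X;Y)\ge\Pr[\mathcal E]\,\big(m\log(1/\delta)-O(1)\big)-\log2.$$

Divide by $n\log(1/P)$. Let $P\to0$, then $B\to\infty$ and $\epsilon\to0$.

### 2) Achievability

Let $Y_i=Xu_i+\sigma N_i$, where $u_i$ is uniform on a cap of the unit sphere around the $i$-th coordinate vector and $N_i$ is standard normal. All these variables are independent. Under $\Sigma$, we have $Y_i\sim\mathcal N(0,\Sigma+\sigma^2\mathbf I)$, so either perception loss is $O(\sigma^4)$ uniformly on $\mathcal S_\eta$. A small fixed cap and $\sigma=cP^{1/4}$ satisfy (1) for small $P$.

Given $X$, project $Xu_i$ onto the first $n-1$ left singular vectors of $X$, with singular values $s_j$. The projection has entropy at least $\sum_{j<n}\log s_j-O(1)$, because $u_i$ has a bounded density on the sphere. Each $\log s_j$ is integrable. In the remaining $m$ directions, the noise contributes entropy $\frac m2\log(2\pi e\sigma^2)$. Thus $h(Y_i\mid X)\ge m\log\sigma-O(1)$. By conditional independence,

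$$I(X;Y)\le\sum_iI(X;Y_i)\le\frac{nm}4\log\frac1P+O(1).$$

If $D>2\operatorname{tr}\Sigma_X$, take instead $Y_1=\dots=Y_n=Xu+\sigma N$ with $u$ uniform on the sphere. The distortion is $2\operatorname{tr}\Sigma_X+L\sigma^2$, and $I(X;Y)\le\frac m4\log\frac1P+O(1)$. ∎

## Appendix C: Proof of Theorem 3

### 1) Estimates for $\iota$

Let $d_n$ be the relative entropy of $\sqrt nV$ with respect to $\mathcal N(0,\mathbf I)$. Since $\sqrt nV$ has identity covariance,

$$\iota=-\tfrac12\mathbb E\log\det(\Sigma_X^{-1}S/n)+d_n.$$

The bound $\mathbb E\log\chi_r^2\ge\log(r-1)$ shows that the first term is at most $\frac12\sum_{j\le L}c_j$, where $c_j=\log\frac n{n-j}$. The ratio $c_j/j$ increases with $j$, and $\sum_{j<n}c_j=\log(n^n/n!)\le n-1$. Hence $\sum_{j\le L}c_j\le L(L+1)/n$.

Put $a=(n-L)/2$ and $b=n/2$, and let $\psi$ be the digamma function. From (2),

$$\begin{aligned}d_n&=(b-a)(1-\log b)+\log\frac{\Gamma(b)}{\Gamma(a)}-(a-1)(\psi(b)-\psi(a))\\&=\int_a^b\big[1+(1-x)\psi'(x)+\psi(b)-\log b\big]\,dx.\end{aligned}$$

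We have $\psi(b)\le\log b$ and $1/x\le\psi'(x)\le1/x+1/x^2$. So the integrand is at most $2/x$ for $x\ge1/2$, and $d_n\le2c_L$. This proves (7).

For fixed $L$, the expansions $\psi(x)=\log x-\frac1{2x}+O(x^{-2})$ and $\psi'(x)=\frac1x+\frac1{2x^2}+O(x^{-3})$ also give

$$d_n=O(n^{-2}),\qquad n\iota\to L(L+1)/4. \tag{10}$$

### 2) High distortion

Every admissible kernel has $I(X;Y)\ge I(S;Y_1)=\iota$. Equality holds if one vector is drawn from $p_S$ and repeated $n$ times. This kernel has distortion $2\operatorname{tr}\Sigma_X$, which proves part 2.

### 3) Upper bound

Fix $\beta>0$. Obtain $U_i$ by adding to $X_i$ independent Gaussian noise with component variances $\lambda_\ell(1-\rho_\ell)/\rho_\ell$. Sampling from $P_{X_i|U_i}$ would realize $\Pi$. Instead, draw the $Y_i$ independently from $P_{X_i|U_i,S}$.

This kernel is admissible. Its distortion $D'$ is twice the minimum mean squared error of $X_1$ given $(U_1,S)$, so $D'\le2\sum_\ell\lambda_\ell(1-\rho_\ell)$. Also $I(X;Y)\le nI(X;Y_1)$. By (5) and data processing,

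$$\begin{aligned}I(X;Y_1)+\beta D'-F_\beta(\Sigma_X)&=\mathbb E\,\mathrm{KL}\big(P_{Y_1|X}\,\|\,\Pi(\cdot\mid X_1)\big)\\&\le\mathbb E\,\mathrm{KL}\big(P_{X_1|U_1,S}\,\|\,P_{X_1|U_1}\big)=I(X_1;S\mid U_1)\le\iota.\end{aligned}$$

The last step uses the Markov chain $S-X_1-U_1$. In particular, $R_n(D,0)$ is finite for all $D>0$.

Now let $-\beta$ be a subgradient of $R_n(\cdot,0)$ at $D$. If $\beta>0$, then

$$R_n(D,0)+\beta D\le R_n(D',0)+\beta D'\le F_\beta(\Sigma_X)+\iota\le R(D,0)+\beta D+\iota.$$

If $\beta=0$, then $R_n(D,0)$ equals the minimum value $\iota/n$. This proves part 1.

### 4) Lower bound

Constants here are absolute. Take an admissible kernel with distortion at most $D$ and $\mathcal G<\infty$. By averaging over permutations, we may assume that the pairs $(X_i,Y_i)$ are exchangeable.

Put $m=L_\delta\ge1$. Let $x_i,y_i\in\mathbb R^m$ be the corresponding coordinates of $\Sigma_X^{-1/2}X_i$ and $\Sigma_X^{-1/2}Y_i$, and let $T$ be the diagonal matrix of their $\rho_\ell$. Apply the chain rule to $\mathcal G$, and then Talagrand's inequality conditionally on $(Y,X_1,\dots,X_{i-1})$. This gives a standard normal $N_i$, independent of the conditioning variables, such that

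$$x_i'=Ty_i+(\mathbf I-T^2)^{1/2}N_i,\qquad \varepsilon_i^2:=\mathbb E\|x_i-x_i'\|^2,\qquad\sum_i\varepsilon_i^2\le2\mathcal G.$$

Each of $x_i,y_i,x_i'$ is standard normal.

Let $\alpha=\mathbb E(y_1^Tx_2)^2-m$. Admissibility gives $\sum_j\mathbb E(y_i^Tx_j)^2=\sum_j\mathbb E(x_1^Tx_j)^2$, that is,

$$(n-1)\alpha=m(m+2)-\mathbb E(y_i^Tx_i)^2.$$

We have

$$\mathbb E(y_i^Tx_i')^2=(\operatorname{tr}T)^2+\operatorname{tr}T^2+m\le(1-\delta)m(m+1)+m.$$

By Hölder's inequality, replacing $x_i'$ by $x_i$ changes this moment by at most $C\varepsilon_im^{3/2}$. Hence

$$(n-1)\alpha\ge\delta m^2-C\varepsilon_im^{3/2}. \tag{11}$$

Next let $W=T^{-1}\sum_{j<i}(x_jx_j^T-\mathbf I)\,T^{-1}$. Then $\mathbb E[x_i^TWx_i]=0$ and $\mathbb E[x_i'^TWx_i']=(i-1)\alpha$. Since $m\le n$, the sample covariance bound [20, Thm. 4.6.1] gives $(\mathbb E\|W\|_{\rm op}^4)^{1/4}\le C\delta^{-1}\sqrt{nm}$. By Hölder's inequality again,

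$$(i-1)|\alpha|=\big|\mathbb E[(x_i'-x_i)^TW(x_i'+x_i)]\big|\le C\delta^{-1}\varepsilon_im\sqrt n. \tag{12}$$

At least $n/2$ indices satisfy $i-1\ge(n-1)/2$. For each of them, (11) and (12) give $\varepsilon_i^2\ge c\delta^4m^2/n$. Summing and using (6) proves part 3. ∎

## Appendix D: Proof of Theorem 4

Let $x_i=\Sigma_X^{-1/2}X_i$, $y_i=\Sigma_X^{-1/2}Y_i$, $T=\mathrm{diag}(\rho_\ell)$ and $\bar T=(\mathbf I-T^2)^{1/2}$. Index the pairs $j\le k$ by $a$, and put $r_a=\rho_j\rho_k$ and $\mathsf r=\mathrm{diag}(r_a)$.

For $x\in\mathbb R^L$, let $\omega(x)$ list the entries of $xx^T-\mathbf I$ on and above the diagonal, with the diagonal entries divided by $\sqrt2$. It has identity covariance when $x$ is standard normal. Define

$$A_n=\frac1{\sqrt n}\sum_i\omega(x_i),\qquad B_n=\frac1{\sqrt n}\sum_i\omega(y_i),\qquad\zeta(x,z)=\omega(Tx+\bar Tz)-\mathsf r\,\omega(x).$$

For fixed $x$ and standard normal $z$, the vector $\zeta(x,z)$ has mean zero. Its covariance is an affine function of $xx^T$ whose value at $\mathbf I$ is $\mathbf I-\mathsf r^2$. Finally, put

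$$\kappa(r,v)=\frac12\log\frac{(1+v)(1-r^2)}v+\frac{r^2v}{2(1-r^2)}-\frac r{1+r}.$$

The minimum over $v>0$ occurs at $v(1+v)=(1-r^2)/r^2$ and equals $\kappa(r)$. The minimizer exceeds $1-r^2$.

### 1) Converse

By (6), it suffices to consider admissible kernels along a subsequence on which $\mathcal G$ is bounded. Talagrand's inequality, applied conditionally on $Y$, gives $x_i'=Ty_i+\bar TN_i$ with $\sum_i\mathbb E\|x_i-x_i'\|^2\le2\mathcal G$. Here the $N_i$ are i.i.d. standard normal and independent of $Y$. Set

$$A_n'=\frac1{\sqrt n}\sum_i\omega(x_i')=\mathsf rB_n+C_n,\qquad C_n=\frac1{\sqrt n}\sum_i\zeta(y_i,N_i).$$

Both $A_n$ and $C_n$ have bounded second moments. Moreover,

$$\|A_n-A_n'\|\le\Big(\sum_i\|x_i-x_i'\|^2\Big)^{1/2}\Big(\frac1n\sum_i(\|x_i\|+\|x_i'\|)^2\Big)^{1/2}.$$

The first factor has a bounded second moment, and the second has a bounded sixth moment. By Hölder's inequality, $\mathbb E\|B_n\|^{3/2}$ is bounded.

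Pass to a further subsequence with $(A_n,B_n)\Rightarrow(A,B)$, where $A$ is standard normal. Admissibility gives $\mathbb E[B_n\mid A_n]=A_n$, so uniform integrability gives $\mathbb E[B\mid A]=A$.

Since $B_n$ is tight, $\frac1n\sum_iy_iy_i^T\to\mathbf I$ in probability. Also $n^{-3/2}\sum_i\mathbb E\|\zeta(y_i,N_i)\|^3\to0$. Lyapunov's central limit theorem, applied conditionally on $Y$, gives $(A_n',B_n)\Rightarrow(\mathsf rB+C,B)$, where $C\sim\mathcal N(0,\mathbf I-\mathsf r^2)$ is independent of $B$. By data processing and lower semicontinuity,

$$\liminf\mathcal G\ge\mathrm{KL}(P_{A,B}\|P_{\mathsf rB+C,B})=-h(A\mid B)+\sum_a\Big[\tfrac12\log\big(2\pi(1-r_a^2)\big)+\frac{\mathbb E(A_a-r_aB_a)^2}{2(1-r_a^2)}\Big].$$

The second moments here are finite by the Donsker–Varadhan bound.

Put $v_a=\mathbb E(B_a-A_a)^2$. From $\mathbb E[B\mid A]=A$ we get $\mathbb E(A_a-r_aB_a)^2=(1-r_a)^2+r_a^2v_a$. The best linear estimate of $A_a$ from $B_a$ has mean squared error $v_a/(1+v_a)$, so

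$$h(A\mid B)\le\sum_a\frac12\log\frac{2\pi e\,v_a}{1+v_a}.$$

Hence $\liminf\mathcal G\ge\sum_a\kappa(r_a,v_a)\ge\sum_a\kappa(r_a)$.

### 2) An admissible kernel

Let $\xi$ be the increasing radial map that takes $\mathcal N(0,\mathbf I)$ to the law of $\sqrt nV$. It is the optimal transport map. By Talagrand's inequality and (10), for standard normal $G$,

$$\mathbb E\|\xi(G)-G\|^2=O(n^{-2}). \tag{13}$$

Put $\hat\Sigma=S/n$ and $\hat T=\rho_{\beta_n}(\hat\Sigma)$, where $\beta_n\to\beta$ is chosen below. Define

$$G_i=\xi^{-1}(\hat\Sigma^{-1/2}X_i),\qquad G_i'=\hat TG_i+(\mathbf I-\hat T^2)^{1/2}N_i,\qquad Y_i=\hat\Sigma^{1/2}\xi(G_i').$$

Assume only that each $N_i$, taken individually, is standard normal and independent of $X$. Given $S$, both $G_i$ and $G_i'$ are standard normal. So the kernel is admissible, and

$$I(X;Y_1)=\iota-\tfrac12\mathbb E\log\det(\mathbf I-\hat T^2).$$

By rotational symmetry, $\xi(G)=\gamma G+\xi^\perp(G)$ for a scalar $\gamma$, with $\mathbb E[\xi^\perp(G)G^T]=0$. Since $\xi(G)$ has identity covariance, (13) shows that $1-\gamma$ and $\mathbb E\|\xi^\perp(G)\|^2$ are $O(n^{-2})$. Given $S$, the pair $(G_1,G_1')$ is Gaussian, so the mixed terms vanish and

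$$\mathbb E[\xi(G_1)\xi(G_1')^T\mid S]=\hat T+O(n^{-2}).$$

The distortion is therefore $2\,\mathbb E\operatorname{tr}[\hat\Sigma(\mathbf I-\hat T)]+O(n^{-2})$. It is continuous in the multiplier, and its limit is strictly decreasing in the multiplier. So we can choose $\beta_n\to\beta$ to make it exactly $D$. Since $F_{\beta_n}(\Sigma_X)\le R(D,0)+\beta_nD$,

$$I(X;Y_1)-R(D,0)\le\iota+\mathbb EF_{\beta_n}(\hat\Sigma)-F_{\beta_n}(\Sigma_X)+O(n^{-2}).$$

The function $F_\beta=\operatorname{tr}f_\beta$ is smooth on the positive definite cone and grows at most linearly. Its second derivative at $\Sigma_X$ in a symmetric direction $M$ is $\sum_{j,k}f_{jk}M_{jk}^2$, where $f_{jk}$ is the divided difference of $f_\beta'=2\beta(1-\rho_\beta)$ at $\lambda_j,\lambda_k$. By (3),

$$f_{jk}=-\frac1{\lambda_j\lambda_k}\cdot\frac{\rho_j\rho_k}{1+\rho_j\rho_k}.$$

We have $\mathbb E\hat\Sigma=\Sigma_X$ and $\operatorname{Var}\hat\Sigma_{jk}=\lambda_j\lambda_k(1+\mathbf 1_{j=k})/n$. A second-order Taylor expansion, locally uniform in $\beta$, together with (10) gives

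$$\limsup n[I(X;Y_1)-R(D,0)]\le\sum_a\Big(\frac12-\frac{r_a}{1+r_a}\Big). \tag{14}$$

### 3) Correlating the noise

Let $v_a$ minimize $\kappa(r_a,\cdot)$, and define $\tau_a>0$ by $v_a=(1-r_a^2)+(1-r_a^2)^2\tau_a$. Take $Z\sim\mathcal N(0,\mathrm{diag}(\tau_a))$ independent of $X$, and put $Z_n=Z\,\mathbf 1\{\|Z\|\le n^{1/8}\}$. Let $\zeta_n(x,z)$ be $\zeta\,\mathbf 1\{\|\zeta\|\le n^{1/8}\}$ minus its mean over standard normal $z$.

Given $(X,Z)$, draw the $N_i$ independently, with densities

$$z\mapsto1+n^{-1/2}Z_n^T\zeta_n(x_i,z) \tag{15}$$

relative to $\mathcal N(0,\mathbf I)$. These densities are uniformly $1+O(n^{-1/4})$. Since $\mathbb EZ_n=0$, each $N_i$ is standard normal and independent of $X$, so (14) applies.

Conditional independence given $(X,Z)$ yields

$$I(X;Y)=nI(X;Y_1)+nI(Z;Y_1\mid X)-\mathrm{KL}(P_Y\|\mu^{\otimes n})-I(Z;Y\mid X). \tag{16}$$

Given $X$, the map $N_1\mapsto Y_1$ is injective, and $\zeta_n\to\zeta$ in mean square. Expanding the relative entropy of (15) gives

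$$nI(Z;Y_1\mid X)\to\frac12\sum_a\tau_a(1-r_a^2)=\frac12\sum_a\Big(\frac{v_a}{1-r_a^2}-1\Big). \tag{17}$$

To bound the last two terms of (16), we find the limit law of $B_n$. First suppose that the $N_i$ are i.i.d. standard normal and independent of $X$. We use three facts.

- The identity $\sum_i\omega(\xi(G_i))=0$ and (13) show that $n^{-1/2}\sum_i\omega(G_i)$ and $n^{-1/2}\sum_i[\omega(\xi(G_i'))-\omega(G_i')]$ tend to zero in mean.
- We have $\hat T\to T$ in probability. Also $\mathbb E\|G_1-x_1\|^2\to0$, so $n^{-1/2}\sum_i(G_i-x_i)N_i^T\to0$ in mean square.
- With $M=\Sigma_X^{-1/2}\hat\Sigma^{1/2}$, which tends to $\mathbf I$ in probability,
$$\sum_i(y_iy_i^T-x_ix_i^T)=M\sum_i\big(\xi(G_i')\xi(G_i')^T-\mathbf I\big)M^T.$$

Expanding $G_i'G_i'^T$ and combining these facts gives

$$B_n=A_n+\tilde C_n+o_p(1),\qquad\tilde C_n=\frac1{\sqrt n}\sum_i\zeta(x_i,N_i).$$

By the central limit theorem, $(A_n,\tilde C_n)\Rightarrow(A,C)$, with independent $A\sim\mathcal N(0,\mathbf I)$ and $C\sim\mathcal N(0,\mathbf I-\mathsf r^2)$.

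For fixed $Z$, the log-likelihood ratio of the tilted law is $Z^T\tilde C_n-\frac12Z^T(\mathbf I-\mathsf r^2)Z+o_p(1)$. By Le Cam's third lemma [21, Ex. 6.7], such a tilt shifts the Gaussian limit by its covariance with the log-likelihood ratio. Under (15), therefore,

$$(Z,A_n,B_n)\Rightarrow\big(Z,\ A,\ A+(\mathbf I-\mathsf r^2)Z+C\big),$$

with $Z,A,C$ independent. Data processing and lower semicontinuity now give

$$\liminf\mathrm{KL}(P_Y\|\mu^{\otimes n})\ge\liminf\mathrm{KL}(P_{B_n}\|P_{A_n})\ge\frac12\sum_a\big(v_a-\log(1+v_a)\big),$$

$$\liminf I(Z;Y\mid X)\ge\liminf I(Z;B_n-A_n)\ge\frac12\sum_a\log\frac{v_a}{1-r_a^2}.$$

The second line uses the independence of $Z$ and $X$. Substituting these bounds, (14) and (17) into (16) yields

$$\limsup\,[I(X;Y)-nR(D,0)]\le\sum_a\kappa(r_a,v_a)=\sum_a\kappa(r_a).\qquad∎$$

## Appendix E: Proof of Theorem 5

Put $k=n-L-2$. At $x=X_1$, the variable $q$ in (2) is independent of $S$ and has the $\mathrm{Beta}(\frac{n-L}2,\frac L2)$ law. Its derivatives in $x$ satisfy

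$$\Delta q=-2\operatorname{tr}S^{-1},\qquad\mathbb E\big[\|\nabla q\|^2\mid S,q\big]=\frac{4(1-q)}L\operatorname{tr}S^{-1}. \tag{18}$$

For $n\ge L+5$,

$$\mathbb E\frac1q=\frac{n-2}k,\qquad\mathbb E\frac{1-q}{q^2}=\frac{L(n-2)}{k(k-2)}. \tag{19}$$

The second expectation is infinite for $L+1\le n\le L+4$.

Write $J(p)=\int p\|\nabla\log p\|^2$. For $n\ge L+5$, the identity $\nabla\log p_S=\frac k2\nabla q/q$ gives

$$\bar J:=\mathbb EJ(p_S)=\frac{k(n-2)}{k-2}\,\mathbb E\operatorname{tr}S^{-1}=\frac{(n-2)(n-L-2)}{(n-L-1)(n-L-4)}\operatorname{tr}\Sigma_X^{-1}.$$

The claimed limit is $\bar J/(8L)$. We use $R(\epsilon,\infty)=h(X_1)-\frac L2\log(2\pi e\epsilon/L)$, valid for small $\epsilon$.

### 1) Converse

Let $t=\epsilon/L$. Let $Q$ be the law of $(Y+\sqrt tN,Y)$, where $N$ is an independent standard normal matrix. An admissible kernel with distortion at most $\epsilon$ satisfies

$$I(X;Y)-nR(\epsilon,\infty)\ge\mathrm{KL}(P_{XY}\|Q).$$

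Take a smooth compactly supported function $g$ of a symmetric matrix and a vector. For $x,y\in\mathbb R^{L\times n}$, put

$$\Psi(x,y)=\sum_i\big[g(xx^T,y_i)-g(xx^T,x_i)\big],\qquad w(x)=\tfrac12\big(\Delta_x\Psi+\|\nabla_x\Psi\|^2\big)\big|_{y=x}.$$

Admissibility gives $\mathbb E\Psi(X,Y)=0$. We have $\Psi(y,y)=0$, and $\Psi$, $w$ and their derivatives are bounded. Taylor's theorem therefore gives, uniformly in $y$,

$$\mathbb E\exp\big\{\Psi(y+\sqrt tN,y)-t\,w(y+\sqrt tN)\big\}=1+O(t^{3/2}).$$

By the Donsker–Varadhan bound, $\mathrm{KL}(P_{XY}\|Q)\ge-t\,\mathbb Ew(X)-O(t^{3/2})$, uniformly over kernels.

Let $\nabla g$ and $\Delta g$ refer to the vector argument, and let $b(x)$ have columns $\nabla g(xx^T,x_i)$. At $y=x$, the chain rule gives

$$\nabla_x\Psi=-b,\qquad\Delta_x\Psi=-2\operatorname{div}b+\sum_i\Delta g(xx^T,x_i).$$

Gaussian integration by parts then yields

$$\liminf_{\epsilon\downarrow0}\frac{R_n(\epsilon,0)-R(\epsilon,\infty)}t\ge\mathbb E\Big[X_1^T\Sigma_X^{-1}\nabla g-\tfrac12\Delta g-\tfrac12\|\nabla g\|^2\Big], \tag{20}$$

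with the derivatives evaluated at $(S,X_1)$.

Let $\chi_1,\chi_2$ be smooth $[0,1]$-valued cutoffs with compact support in the positive definite cone. For $\theta,\delta>0$, choose $g$ so that, near $\{q\ge0\}$,

$$g(S,x)=\vartheta\log(q+\delta)+\tfrac12\chi_2(S)\,x^T\Sigma_X^{-1}x,\qquad\vartheta=\theta\chi_1(S).$$

As $\chi_2\uparrow1$, the contributions of the quadratic term cancel in expectation. By (18), the right side of (20) tends to

$$\mathbb E\Big[\operatorname{tr}S^{-1}\Big(\frac\vartheta{q+\delta}+\frac{2\vartheta(1-\vartheta)(1-q)}{L(q+\delta)^2}\Big)\Big].$$

For $n\le L+4$, take $\theta=1/2$ and let $\delta\to0$. The expression diverges, as claimed. For $n\ge L+5$, let $\delta\to0$ and $\chi_1\uparrow1$. By (19) and dominated convergence, the limit is

$$\frac{(n-2)(k\theta-2\theta^2)}{k(k-2)}\,\mathbb E\operatorname{tr}S^{-1},$$

which equals $\bar J/8$ at $\theta=k/4$.

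### 2) Achievability

Let $n\ge L+5$, so that $p=p_S$ is continuously differentiable with compact support. Fix $t>0$, and let $\varphi_t$ be the $\mathcal N(0,t\mathbf I)$ density.

Among couplings of $p$ with itself, minimize the mutual information plus $1/(2t)$ times the distortion. The minimizer is unique. By duality for entropic transport on a compact set [22], it has density $u(x)\varphi_t(x-y)u(y)$, where $u=e^fp$ for a continuous $f$. The marginal constraint reads $u\cdot(\varphi_t*u)=p$, so the minimum equals

$$h(p)-\frac L2\log(2\pi t)+\int p\log\frac u{\varphi_t*u}. \tag{21}$$

For $u_s=\varphi_s*u+\delta$, the heat equation and integration by parts give

$$\frac d{ds}\int p\log u_s=\frac12\int\big(p\|\nabla\log u_s\|^2-\nabla p\cdot\nabla\log u_s\big)\ge-\frac{J(p)}8.$$

Integrating over $(0,t)$ and letting $\delta\to0$ bounds the last term of (21) by $tJ(p)/8$.

After rescaling by $S^{-1/2}$, the couplings lie in a fixed weakly compact set. Uniqueness then makes the minimizer continuous in $S$, and hence measurable. Given $X$, apply this coupling independently to each $X_i$. The resulting kernel is admissible, and

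$$\tfrac1nI(X;Y)\le I(X;Y_1)=h(X_1)-h(X_1\mid S)+I(X_1;Y_1\mid S).$$

Averaging (21) over $S$ gives, for every $t>0$,

$$\inf_{D>0}\Big\{R_n(D,0)+\frac D{2t}\Big\}\le h(X_1)-\frac L2\log(2\pi t)+\frac{t\bar J}8.$$

Choose $t$ so that $-1/(2t)$ is a subgradient of $R_n(\cdot,0)$ at $\epsilon$. As $\epsilon\to0$ we have $R_n(\epsilon,0)\to\infty$, and so $t\to0$. With $s=\epsilon/(Lt)$,

$$0\le R_n(\epsilon,0)-R(\epsilon,\infty)\le\frac L2(1+\log s-s)+\frac{t\bar J}8.$$

The term $1+\log s-s$ is nonpositive, so this inequality forces $s\to1$. Hence the difference is at most $(1+o(1))\,\epsilon\bar J/(8L)$. ∎
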